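# The Price of Blind Aggregation: Bandwidth Lower Bounds for Wireless Federated Learning over Fast Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets a federated learning (FL) server obtain the sum of $K$ gradients with a bandwidth that does not grow with $K$, provided that the devices know their channels. This paper asks whether any coding scheme can keep this gain when they do not. We consider one round without feedback, independent Gaussian gradients, and Rayleigh fading that is independent across channel uses and known only to the server. The cost of a scheme is the number of channel uses times the number of server antennas, per model parameter. We prove two bounds that hold at every signal-to-noise ratio (SNR), up to factors polylogarithmic in $K$ and the SNR. Recovering the sum with a mean squared error of half the variance of one gradient costs order $K$. Digital transmission attains this order for large models when the SNR is at least one and the server has at most $K$ antennas. Even halving the variance of the sum costs at least order $\sqrt K$ for large $K$. The main tool is a comparison theorem: the fading channel is dominated, up to a negligible error, by a Gaussian channel of polylogarithmic capacity in which silencing a device can only shrink distances. We also determine the optimal high-SNR distortion exponent for large models and at most $K$ antennas.

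## I. Introduction

In each round of wireless FL, the server needs only the sum of the local gradients. Two uplink architectures compete for this task [1]. Digital schemes give every device its own share of the channel, so their bandwidth grows linearly with the number of devices. Sign-prioritized FL [2] is a recent example. It allocates power and bandwidth according to the importance of the gradient bits, using the fading statistics but not the fading realizations. Over-the-air computation instead lets the channel add the signals [3], [4]. It removes the linear growth, but it needs channel state information at the transmitters (CSIT) to align them.

Considerable effort has gone into over-the-air computation without CSIT. Noncoherent schemes encode values in the transmitted energy [5], [6], and blind schemes rely on many server antennas [7]. These works analyze particular encoders. Converse results for optimization over the air, such as [8], concern a channel without fading. They leave open whether a better code could restore the scaling of coherent aggregation. The usual cut-set bound cannot decide this: revealing the other devices' signals removes the interference that is the source of the difficulty.

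The closest converse technique is the aligned image sets method of Davoodi and Jafar [9], developed for broadcast channels at high SNR. It compares entropies with an additive loss per channel use. In the aggregation problem this loss is paid once per device, so the resulting bound says nothing about the growth in $K$ at a given SNR. To our knowledge, no earlier converse shows that the cost of arbitrary blind schemes must grow polynomially in $K$.

This paper proves such a converse for independent Gaussian gradients, one round without feedback, and Rayleigh fading that is independent across channel uses. The contributions are as follows.

- We show that one use of the fading channel is less informative about every variable than a Gaussian channel whose geometry depends only on Euclidean distances between inputs. The additive error is $O(m^2 2^{-m})$ when the Gaussian channel has capacity $O(m^{19})$ and the inputs have norm at most $2^m$. The per-device loss then disappears, because Gaussian channels obey an exact monotonicity in distances.
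- We deduce that accurate aggregation costs order $K$, and that any constant reduction of the variance costs at least order $\sqrt K$ for large $K$. Both statements hold up to polylogarithmic factors, for arbitrary encoders and any number of antennas.
- We show that digital transmission matches the first bound up to such factors, for large models, SNR at least one and at most $K$ antennas. In that setting it also attains the optimal high-SNR distortion exponent.

Section II gives the model and two reference schemes. Section III states the comparison theorem, Section IV derives the lower bounds, and Section V concludes. The longer proofs are in the appendices.

*Notations:* Information is measured in nats, and $h(\cdot)$ is differential entropy. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line. We identify $\mathbb C^K$ with $\mathbb R^{2K}$. The bracket $\langle\cdot,\cdot\rangle$ is the Hermitian inner product on $\mathbb C^K$ and the usual one on real spaces. For kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite.

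## II. System Model and Reference Schemes

### A. Aggregation Model

Device $k\in\{1,\dots,K\}$ holds a gradient $g_k\sim\mathcal N(0,I_l)$, independently of the others. It sends symbols $x_{k,1},\dots,x_{k,n}\in\mathbb C$ satisfying $\frac1n\sum_t\mathbb E|x_{k,t}|^2\le\rho$. The symbols are arbitrary functions of $g_k$, of private randomness, and of a seed shared with all parties. The seed and the private randomness are independent of the gradients and the channel. Antenna $a\in\{1,\dots,N\}$ of the server receives

$$y_{t,a}=\sum_{k=1}^K h_{k,t,a}\,x_{k,t}+z_{t,a},\tag{1}$$

where all gains and noises are independent $\mathcal{CN}(0,1)$ variables. The devices know nothing about the gains and receive no feedback. The server knows all gains, and $Y$ denotes the gains together with the received symbols.

The server forms an estimate $\hat G$ of $G=\sum_kg_k$. We write

$$D=\frac1l\,\mathbb E\|\hat G-G\|^2,\qquad J=nN,\qquad \beta=\frac Jl,\qquad \Lambda=1+\ln\big(K(1+\rho)\big).$$

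The ratio $\beta$ is the cost of the scheme. The estimate $\hat G=0$ gives $D=K$.

The distortion has a direct meaning for learning. Take the local losses $F_k(w)=\frac12\|w+g_k\|^2$ and the initial model $0$. An update $w_1=-\hat G/K$ multiplies the expected optimality gap of the average loss by exactly $D/K$.

### B. Two Reference Schemes

*Digital transmission.* Let $N\le K$, and schedule $N$ devices per channel use in rotation. The ergodic sum capacity [10] is $\mathbb E\ln\det(I+\rho HH^*)$, where $H$ is an $N\times N$ Rayleigh matrix. By symmetry it can be shared equally. Minkowski's determinant inequality, Jensen's inequality and the bound $\mathbb E\ln\det HH^*\ge-0.58N$ show that it is at least $N\ln(1+\rho/2)$. Each device quantizes its gradient at its rate, with centroid reconstruction. Hence, as $l\to\infty$ with $\beta$ fixed, every

$$D>K(1+\rho/2)^{-2\beta/K}\tag{2}$$

is achievable.

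*Analog transmission with CSIT.* Let $N=1$, and suppose that each device knows its own gain. It packs two coordinates into each symbol, inverts the channel when $|h|^2\ge1/(4K)$, and is otherwise silent [4]. This gives $D\le\frac14+\ln(1+4K)/\rho$ at cost $\beta=1/2$. So $D\le1/2$ is reached at constant cost once $\rho\ge4\ln(1+4K)$.

## III. Gaussian Comparison of the Fading Channel

### A. Definitions and Preliminary Lemmas

Each of the $J$ observations in (1) is an independent use of the channel

$$V(x)=(h,\;h^Tx+z),\qquad x\in\mathbb C^K.$$

Fix an integer $m$, and put $B=2^m$, $\mathbb B=\{x:\|x\|\le B\}$ and $\mathcal R=\{2^0,2^1,\dots,2^{m+2}\}$. Viewing $x$ as a real vector, define the unit vectors

$$\Phi_R(x)=e^{-\|x\|^2/2R^2}\bigoplus_{d\ge0}\frac{(x/R)^{\otimes d}}{\sqrt{d!}},\qquad \langle\Phi_R(x),\Phi_R(x')\rangle=e^{-\|x-x'\|^2/2R^2}.\tag{3}$$

The inner products are translation invariant. Thus, for any center $c$, the same expansion holds with $x-c$ in place of $x$ in suitable orthonormal coordinates.

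Let $W_\tau(x)$ be the channel that outputs $\sqrt\tau\,\Phi_R(x)$ plus independent standard Gaussian noise in every coordinate, for every $R\in\mathcal R$. Independent outputs of $W_\tau$ and $W_{\tau'}$ are together equivalent to one output of $W_{\tau+\tau'}$. The capacity of $W_\tau$ is at most $(m+3)\tau/2$.

We use three published facts.

1. *I-MMSE* [11]. For bounded $\Psi$ and standard Gaussian noise $Z$, the derivative of $I(\Psi;\sqrt s\,\Psi+Z)$ in $s$ is half the minimum mean squared error of $\Psi$. This also holds with side information, and in $\ell^2$ by truncating coordinates.
2. *Hypercontractivity* [12]. A polynomial $f$ of degree at most $d$ in standard Gaussian variables satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$.
3. *Entropy power inequality* [13]. For independent vectors $A_k$ and weights $\lambda_k\ge0$ summing to one, $h(\sum_k\sqrt{\lambda_k}A_k)\ge\sum_k\lambda_kh(A_k)$.

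The first lemma is the entropic Kneser–Poulsen inequality of Aishwarya and Li [14]. We include a proof of the form needed here.

**Lemma 1.** *Let $\Psi,\Psi'$ be bounded maps into $\ell^2$ with $\|\Psi'(x)-\Psi'(x')\|\le\|\Psi(x)-\Psi(x')\|$ for all $x,x'$. Then $I(X;\Psi'(X)+Z)\le I(X;\Psi(X)+Z)$ for every $X$.*

*Proof.* Observe $(\sqrt\theta\,\Psi(X),\sqrt{1-\theta}\,\Psi'(X))$ in Gaussian noise, and let $X'$ be an independent sample from the posterior. By I-MMSE, the derivative of the information in $\theta$ is
$$\tfrac14\,\mathbb E\big[\|\Psi(X)-\Psi(X')\|^2-\|\Psi'(X)-\Psi'(X')\|^2\big]\ge0.\qquad\blacksquare$$

The second lemma is the usual tensorization of the less noisy and more capable orders [15], with an error term.

**Lemma 2.** *Let the channels $A_j$ and $A'_j$ act independently on inputs $X_j$, for $j\le J$. If $I(U;A_j)\le I(U;A_j')+\varepsilon$ for every law of $(U,X_j)$, then $I(U;A_1,\dots,A_J)\le I(U;A'_1,\dots,A'_J)+J\varepsilon$. If the hypothesis holds only for $U=X_j$, the conclusion holds for $U=(X_1,\dots,X_J)$.*

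*Proof.* Replace one channel at a time, and apply the hypothesis conditionally on the other outputs. $\blacksquare$

### B. The Comparison Theorem

**Theorem 1.** *There is an absolute constant $m_0$ with the following property. For every $m\ge m_0$ there is $\tau^*=O(m^{18})$ such that, for every $K$ and every pair $(U,X)$ with $X\in\mathbb B$,*
$$I(U;V(X))\le I(U;W_{\tau^*}(X))+O(m^22^{-m}).$$

*Proof.* See Appendix A. $\blacksquare$

To apply the theorem, let $m\ge m_0$ be the smallest integer with $2^m\ge3K^3(1+\rho)$. Then $m=O(\Lambda)$. Replace every symbol of modulus above $B/\sqrt K$ by zero. Let $X_j\in\mathbb B$ be the resulting input of observation $j$, and put $X=(X_j)_{j\le J}$. Let $\tilde Y$ and $W$ be the outputs of $V$ and $W_{\tau^*}$ on these $J$ inputs.

From now on all information quantities are conditioned on the shared seed, so the devices are independent. We have

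$$I(X;W)=O(Jm^{19}).\tag{4}$$

**Lemma 3.** *For every $U$ that is independent of the gains and noises,*
$$I(U;Y)\le I(U;\tilde Y)+J/K\le I(U;W)+O(J/K).$$

*Proof.* Let $p_j$ be the probability that clipping changes input $j$, and let $P_j$ be the mean energy of the unclipped input. The average of the $P_j$ is at most $K\rho$. By Markov's inequality, the average of the $p_j$ is at most $K^2\rho/B^2$.

Tell the server whether input $j$ was changed. If it was, also give the server an independent observation of the unclipped input. With this and $\tilde Y$, the server can simulate $Y$. The extra information is at most
$$\sum_j\big[H(p_j)+p_j\ln(1+P_j/p_j)\big]\le\sum_j\big[2\sqrt{p_j}+\sqrt{p_jP_j}\big]\le J/K,$$
where $H$ is the binary entropy. The second inequality of the lemma follows from Theorem 1 and Lemma 2. $\blacksquare$

## IV. Limits of Blind Aggregation

**Theorem 2.** *In the model of Section II-A, every scheme satisfies the following bounds, for all $K,N,l,n$ and $\rho$.*

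*(a) For every integer $1\le\kappa\le K$,*
$$\Big\lfloor\frac K\kappa\Big\rfloor\ln\frac{\kappa+D}{2D}\le C\beta\Lambda^{19}.$$

*(b)* $\displaystyle\quad 1-\frac DK\le\frac{C(\beta\Lambda^{19}+1)}{\sqrt K}.$

*(c)* $\displaystyle\quad K\ln\frac{1+D}{2D}\le2\beta\big[\ln(1+K\rho)+CK\ln(2K\Lambda)\big].$

*Proof.* We prove (a) here. Parts (b) and (c) are proved in Appendices B and C.

For a set $A$ of devices, let $X^A$ be their symbols and $X^{-A}$ those of the other devices. Let $W^{-A}$ be the output of the Gaussian channel when the symbols of $A$ are set to zero.

By (3), silencing $A$ does not increase any distance between signal points. Lemma 1, applied conditionally on $U$, gives
$$I(X;W\mid U)\ge I(X;W^{-A}\mid U).$$
When $X^A$ is fixed, the two channels have the same distances. Since $X^A$ is independent of $X^{-A}$,
$$I(X;W)=I(X^A;W)+I(X;W^{-A}).$$
Subtracting these relations yields

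$$I(U;W)\le I(X^A;W)+I(U;W^{-A})\le I(X^A;W)+I(U;X^{-A}).\tag{5}$$

For disjoint sets $A_1,A_2,\dots$, independence gives $\sum_iI(X^{A_i};W)\le I(X;W)$. Combining this with (4), (5) and Lemma 3,

$$\sum_i\big[I(U;Y)-I(U;X^{-A_i})\big]\le CJ\Lambda^{19}.\tag{6}$$

Take $\lfloor K/\kappa\rfloor$ sets of size $\kappa$, and let $U=G+\sqrt D\,Z$ with $Z\sim\mathcal N(0,I_l)$ independent. The server estimates $U$ with error $2D$ per coordinate, so $h(U\mid Y)\le\frac l2\ln(2\pi e\cdot2D)$. The gradients in $A_i$ are independent of the other devices, so $h(U\mid X^{-A_i})\ge\frac l2\ln(2\pi e(\kappa+D))$. Each term of (6) is therefore at least $\frac l2\ln\frac{\kappa+D}{2D}$. $\blacksquare$

**Remark 1.** Take $D=1/2$, $N\le K$, $\rho\ge1$ and $l$ large. By (a) and (2), the least possible cost lies between $K/(C\Lambda^{19})$ and $CK\ln(2K)$. With CSIT, one antenna and $\rho\ge4\ln(1+4K)$, the cost is at most $1/2$. Thus the $K$-fold gain of over-the-air computation is lost without CSIT, up to polylogarithmic factors. Adding antennas does not help, because they count towards $\beta$.

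**Remark 2.** Part (b) covers coarse aggregation. If $\beta$ and $\rho$ are fixed, then $D/K\to1$ as $K\to\infty$, for every sequence of schemes. In the quadratic example of Section II-A, the round then removes a vanishing fraction of the optimality gap. For large $K$, reaching $D\le K/2$ requires $\beta\ge\sqrt K/(C\Lambda^{19})$. Digital transmission needs order $K$ at fixed SNR, and we do not close this gap.

**Remark 3.** Fix $\beta$ and $N\le K$, and let first $l$ and then $\rho$ tend to infinity. By (c) and (2), the optimal distortion satisfies $\ln(1/D)/\ln\rho\to2\beta/K$. The term $CK\ln(2K\Lambda)$ in (c) is the accumulated loss of the aligned image sets method. It prevents (c) from giving any growth of $\beta$ with $K$.

**Remark 4.** Inequality (6) uses only the independence of the devices. For example, let $U$ be the sum of independent uniform messages in a finite abelian group. Then $I(U;X^{-\{k\}})=0$, so $I(U;Y)\le CJ\Lambda^{19}/K$. Lattice and other structured codes are therefore subject to the same limit.

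## V. Conclusion

Over fast Rayleigh fading with no CSIT and no feedback, accurate aggregation of independent Gaussian gradients costs as much as sending them separately, up to polylogarithmic factors. Coarse aggregation also requires a cost that grows polynomially with the number of devices. Both facts follow from a Gaussian channel that dominates the fading channel and is exactly monotone under silencing devices.

Parts (a) and (b) are scaling laws. The exponent $19$ has not been optimized, and they give no useful numbers at practical system sizes. The proofs need independent fading across channel uses. They do not cover gains that stay constant over a round, as in [2], nor feedback or partial CSIT. These cases remain open here, as does the gap between $\sqrt K$ and $K$ in Remark 2.

## Appendix A: Proof of Theorem 1

The proof has three steps. We first treat priors that are spread over a sphere, by Hermite expansions of the kind used in the low-degree method [16]. We then split an arbitrary prior into such pieces, in the spirit of density-restoring partitions [17]. Finally we pass from a quadratic measure of information to mutual information; the link between such measures and the less noisy order is studied in [18].

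Set
$$s=1024m,\qquad q=m+1,\qquad\gamma=\frac1{sq},\qquad\delta=\frac{\gamma^2}5,\qquad\eta=e^{-2sq^2},$$
and write $\sigma_c(x)^2=1+\|x-c\|^2$.

For a finite measure $\pi$ on $\mathbb B$, a function $|u|\le1$, and a channel $A$ with density $p(o\mid x)$, define
$$\mathcal E_A(\pi)=\int\frac{\big(\int u(x)\,p(o\mid x)\,d\pi\big)^2}{\int p(o\mid x)\,d\pi}\,do.$$
For a probability measure this equals $\mathbb E\big[(\mathbb E[u(X)\mid A])^2\big]$, so processing the output cannot increase it. It is homogeneous of degree one in $\pi$. Removing mass $\varepsilon$ from $\pi$ changes it by at most $3\varepsilon$, since the partial derivatives of $a^2/b$ are bounded by $2$ and $1$ on $|a|\le b$.

### A. Spread Priors

**Lemma 4.** *Let $\pi$ be a probability measure on $\mathbb B$, let $c\in\mathbb B$, and let $1\le r\le4B$. Suppose that $(1-\delta)r^2\le\sigma_c(x)^2\le r^2$ on the support of $\pi$, and that*
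$$\pi\otimes\pi\big\{|\langle x-c,x'-c\rangle|>\gamma r^2\big\}\le\eta.$$
*Then $\mathcal E_V(\pi)\le C\,\mathcal E_{W_{11s}}(\pi)+C2^{-m}$.*

*Proof.* Put $\xi=(x-c)/r$ and $a=\sigma_c(x)^2/r^2-1\in[-\delta,0]$. For two independent samples $x,x'$, put $\omega=\langle\xi,\xi'\rangle$, and call the pair *good* if $|\omega|\le\gamma$.

*Step 1: the kernel of $V$.* Given $x$, the vector $(h,(y-h^Tc)/r)$ is circularly symmetric Gaussian with covariance $I+E_x$, where
$$E_x=\begin{pmatrix}0&\bar\xi\\ \xi^T&a\end{pmatrix}.$$
Since $\|\xi\|^2=1+a-r^{-2}$ and $a\le0$, we have $\|E_x\|<1$. Let $\ell_x$ be the density of this vector relative to the standard Gaussian law $\varrho$. A Gaussian integral and a Schur complement give

$$\langle\ell_x,\ell_{x'}\rangle_\varrho=\frac1{\det(I-E_xE_{x'})}=\frac1{(1-\omega)(1-\bar\omega)-aa'}.\tag{7}$$

In particular, $\|\ell_x\|_2^2=[r^{-2}(r^{-2}-2a)]^{-1}\le r^4$.

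The Ornstein–Uhlenbeck operator with correlation $\theta$ replaces $E_x$ by $\theta^2E_x$. Hence the Hermite components of degree $2d$ of $\ell_x$ and $\ell_{x'}$ have inner product
$$k_d=\sum_{i+j+j'=d}\binom{i+j}{j}\binom{i+j'}{j'}(aa')^i\,\omega^j\,\bar\omega^{j'},$$
and the odd components vanish. Each coefficient is at most the multinomial coefficient $d!/(i!\,j!\,j'!)$, and each monomial is a positive semidefinite kernel. Therefore

$$|k_d|\le(|aa'|+2|\omega|)^d,\qquad k_d\preceq(aa'+2\,\mathrm{Re}\,\omega)^d.\tag{8}$$

Let $L=\int\ell_x\,d\pi$ and $M=\int u\,\ell_x\,d\pi$. Use (8) on good pairs and the bound $r^4$ on the others. The part of $L$, or of $M$, of degree above $2m$ then has squared norm at most $2(3\gamma)^{m+1}+\eta r^4=O(2^{-m})$.

*Step 2: removing the denominator.* For $1\le d\le m$, the component $L_d$ of degree $2d$ satisfies
$$\|L_d\|_2^2\le(3\gamma)^d+3^d\eta\le2(3\gamma)^d.$$
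By hypercontractivity,
$$\Big\|\sum_{d=1}^mL_d\Big\|_q\le\sqrt2\sum_{d\ge1}\big(m\sqrt{3\gamma}\big)^d\le\frac18.$$
Markov's inequality for this sum and for the high-degree part gives $\varrho(L<1/2)=O(2^{-m})$. Since $|M|\le L$,

$$\mathcal E_V(\pi)=\int\frac{M^2}L\,d\varrho\le2\sum_{d=0}^m\mathbb E\big[uu'(aa'+2\,\mathrm{Re}\,\omega)^d\big]+O(2^{-m}),\tag{9}$$

where $u'=u(x')$.

*Step 3: coordinates available from $W$.* Choose $R\in\mathcal R$ with $r\le R<2r$, and put $\lambda=r^2/R^2\in(1/4,1]$. Define
$$p_0=e^{-\lambda a/2}-1\in[0,\delta],\qquad p_1=(1+p_0)\xi,\qquad p=(p_0,p_1)\in\mathbb R^{1+2K}.$$
Then $\|p\|^2\le2$.

Expand $\Phi_R$ about $c$. Its blocks of degree zero and one are $f(1+p_0)$ and $\sqrt\lambda fp_1$, where $f\in[e^{-1/2},1]$ is a known constant. So $W_{11s}$ can simulate $O=\sqrt s\,p+Z$ with $Z$ standard Gaussian.

Conversely, $\xi=p_1/(1+p_0)$ and $a=-(2/\lambda)\ln(1+p_0)$. If a power series $\phi$ has coefficients bounded by one, the Cauchy–Schwarz inequality gives
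$$\phi(p_0)\phi(p_0')\preceq\frac2{1-2p_0p_0'}.$$
Apply this to $1/(1+t)$ and to $\ln(1+t)/t$. Pointwise products of positive semidefinite kernels preserve the order $\preceq$, so
$$aa'+2\,\mathrm{Re}\,\omega\preceq\frac{128\langle p,p'\rangle}{1-2p_0p_0'},$$
and consequently
$$(aa'+2\,\mathrm{Re}\,\omega)^d\preceq\sum_{j\ge0}256^d4^j\langle p,p'\rangle^d(p_0p_0')^j.$$

The terms with $j>m$ contribute $O(2^{-m})$ to (9), because $p_0\le\delta$. For the others use $(p_0p_0')^j\preceq\langle p,p'\rangle^j$. A total degree $e=d+j$ occurs at most $2^e$ times, and $512^e\le s^e/e!$ for $e\le2m$. Thus

$$\mathcal E_V(\pi)\le2\Gamma+O(2^{-m}),\qquad\Gamma=\sum_{e=0}^{2m}\frac{s^e}{e!}\,\mathbb E\big[uu'\langle p,p'\rangle^e\big].\tag{10}$$

*Step 4: a polynomial test.* Let $L_O$ be the density of $O$ relative to the standard Gaussian law, and let $M_O$ be the corresponding density weighted by $u$. Let $g$ be the projection of $M_O$ onto polynomials of degree at most $2m$. Then $\|g\|_2^2=\Gamma=\mathbb E[u(X)g(O)]$.

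Good pairs have $\langle p,p'\rangle\le2\gamma$. For $q$ independent samples, therefore,
$$\|L_O\|_q^q=\mathbb E\exp\Big(s\sum_{i<j}\langle p^{(i)},p^{(j)}\rangle\Big)\le e^{sq^2\gamma}+q^2\eta\,e^{sq^2}\le e^q+1.$$
Hölder's inequality and hypercontractivity now give
$$\mathbb E\,g(O)^2\le\|L_O\|_q\,\|g\|_{2q/(q-1)}^2\le2e\,(1+2/m)^{2m}\,\Gamma\le2e^5\,\Gamma.$$
By the Cauchy–Schwarz inequality, $\Gamma^2\le\mathcal E_O(\pi)\,\mathbb E\,g(O)^2$. Hence $\Gamma\le2e^5\mathcal E_O(\pi)$, and (10) completes the proof. $\blacksquare$

### B. Arbitrary Priors

**Lemma 5.** *There is $\tau=O(m^{16})$ such that $\mathcal E_V(\pi)\le C\,\mathcal E_{W_\tau}(\pi)+C2^{-m}$ for every probability measure $\pi$ on $\mathbb B$ and every $|u|\le1$.*

*Proof.* Let $X\sim\pi$, and write $\varphi(c)=\ln\sigma_c(X)^2$. For $c\in\mathbb B$ this lies in $[0,\ln(1+4B^2)]$.

*Step 1: estimating distances.* Correlating an output of $W_{\tau_1}$ with $\Phi_R(c)$ gives $\exp(-(e^{\varphi(c)}-1)/2R^2)$ plus Gaussian noise of variance $1/\tau_1$. At the scale $R\in[\sigma_c(X),2\sigma_c(X))$, this monotone function of $\varphi$ has slope bounded away from zero near the true value.

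Suppose all the noises are below a small constant times $\delta$. Then any value in the above range that fits all scales to this tolerance is within $\delta/4$ of $\varphi(c)$. We take such a value as the estimate $\hat\varphi(c)$, or zero if there is none.

*Step 2: a recentering procedure.* Put $n_0=\lceil2^{4m}/\eta\rceil$. Start with $c=0$, and run at most $T=O(m/\delta)$ rounds of the following form.

1. Draw $n_0$ independent samples $x'$ from the posterior of $X$ given the history of the earlier rounds.
2. For each sample and each $\zeta\in\{\pm1,\pm i\}$, form a candidate center by projecting $c+\frac\gamma2\zeta(x'-c)$ onto $\mathbb B$.
3. Use a fresh output of $W_{\tau_1}$ to estimate $\varphi$ at $c$ and at all candidates.
4. If some candidate has an estimate at most $\hat\varphi(c)-\delta$, move to the first such candidate and continue. Otherwise stop, and let $\ln r^2$ be the least multiple of $\delta/4$ that is at least $\hat\varphi(c)+\delta/4$.

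Call a round *accurate* if all its estimates are within $\delta/4$. By a union bound, a choice $\tau_1=O((\ln n_0+m)/\delta^2)=O(m^{11})$ makes all rounds accurate except with probability $2^{-m-1}$.

An accurate move lowers $\varphi$ by at least $\delta/2$, so a suitable $T=O(m^5)$ suffices to stop. An accurate stop gives $(1-\delta)r^2\le\sigma_c(X)^2\le r^2$ and $1\le r\le4B$.

The *record* $\Xi$ of the procedure consists of the history $\mathcal H$ before the last round, together with $r$. The samples and the channel output of the last round are discarded. If the procedure does not stop, the record is a failure symbol.

*Step 3: the pieces are spread.* Say that $x'$ *improves* $x$ if one of its four candidates lowers $\ln\sigma^2(x)$ by at least $2\delta$.

Suppose that $\sigma_c(x)\le r$, that $\sigma_c(x')\le r$, and that $|\langle x-c,x'-c\rangle|>\gamma r^2$. The best $\zeta$ then lowers $\sigma^2(x)$ by at least $(2^{-1/2}-1/4)\gamma^2r^2\ge2\delta r^2$. Projection onto $\mathbb B$ can only lower it further. So $x'$ improves $x$.

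Fix $\mathcal H$, with posterior $\pi_{\mathcal H}$. Let $\pi_{\mathcal H,r}\le\pi_{\mathcal H}$ be the law of $X$ restricted to the event that the next round is accurate and stops with value $r$. Let $\theta(x)$ be the $\pi_{\mathcal H}$-probability that $x'$ improves $x$. At an accurate stop, none of the $n_0$ samples improves $X$. Hence
$$\pi_{\mathcal H,r}\otimes\pi_{\mathcal H,r}\big\{|\langle x-c,x'-c\rangle|>\gamma r^2\big\}\le\int\theta(1-\theta)^{n_0}\,d\pi_{\m H}\le\frac1{n_0}.$$
If $\pi_{\mathcal H,r}$ has mass at least $4^{-m}$, its normalization therefore satisfies the hypotheses of Lemma 4.

There are $O(m^5)$ rounds and $O(m^5)$ values of $r$. So, for large $m$, the lighter pieces and the inaccurate runs have total probability at most $2^{-m}$.

Remove this mass, apply Lemma 4 to each remaining piece, and restore the mass. This gives
$$\mathcal E_V(\pi)\le\mathcal E_{(\Xi,V)}(\pi)\le C\,\mathcal E_{(\Xi,W_{11s})}(\pi)+C2^{-m}.$$
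The pair $(\Xi,W_{11s})$ can be simulated from $W_\tau$ with $\tau=T\tau_1+11s=O(m^{16})$. $\blacksquare$

### C. From $\mathcal E$ to Mutual Information

For input laws $P$ and $P'$, take $\pi=(P+P')/2$ and $u=d(P-P')/d(P+P')$. If $p$ and $p'$ are the output densities of a channel $A$, then
$$\mathcal E_A(\pi)=\int\frac{(p-p')^2}{2(p+p')}\le\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\,\|\,p').$$
In the other direction,
$$t\ln t-t+1\le Cm\,\frac{(t-1)^2}{t+1}\qquad\text{for }0\le t\le e^{10m}.$$

Larger likelihood ratios are negligible for $V$. Its output density given $h$ is at most one, and $\mathbb E|y|^2\le1+B^2$. So the information density $\imath$ of $(U,V)$ satisfies
$$\mathbb P(\imath>t)\le\mathbb P\big(p(y\mid h)<e^{-t}\big)\le(B^2+5)e^{-t/2},$$
as is seen by splitting at $|y|^2=e^{t/2}$. Hence $\mathbb E[\imath;\imath>10m]=O(2^{-m})$.

Apply Lemma 5 with $P$ the law of $X$ given $U$ and $P'$ the law of $X$, and average over $U$. This yields
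$$I(U;V)\le b\,\big[I(U;W_\tau)+C2^{-m}\big],\qquad 1\le b=O(m).$$

It remains to remove the factor $b$. Let $V_0$ be $V$ erased with probability $1-1/b$. Then $I(U;V_0)=I(U;V)/b\le I(U;W_\tau)+C2^{-m}$.

Apply Lemma 2 to $n_1=\lceil bm\rceil$ copies of $V_0$ with the same input. At least one copy survives with probability at least $1-e^{-m}$, so
$$(1-e^{-m})\,I(U;V)\le I(U;W_{n_1\tau})+Cn_12^{-m}.$$
Since $I(U;V)\le\ln(1+B^2)=O(m)$, the theorem follows with $\tau^*=n_1\tau$. $\blacksquare$

## Appendix B: Proof of Theorem 2(b)

Let $U=G/\sqrt K+Z$ with $Z\sim\mathcal N(0,I_l)$ independent. Then

$$I(U;Y)\ge\frac l2\ln\frac2{1+D/K}\ge\frac l4\Big(1-\frac DK\Big).\tag{11}$$

We construct side information $Q$ for which both $I(U;Q)$ and $I(U;W\mid Q)$ are small. The construction is a discrete form of stochastic localization [19], [20]. Put $\Omega=(U,W)$. By (4), $I(X;\Omega)\le C(Jm^{19}+l)$.

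### A. The Side Information

Let $S=\lceil m^{19}\sqrt K\rceil$. We run rounds $i=0,\dots,S-1$, and $Q^i$ denotes the observations made before round $i$. Define
$$v_{i,j}=1+\operatorname{tr}\operatorname{Cov}(X_j\mid Q^i).$$
In round $i$ we observe $X_j/\sqrt{v_{i,j}}$ plus fresh $\mathcal N(0,I_{2K})$ noise, for every $j$.

Each round carries at most $J/2$ nats. The likelihood factors over the devices, so they remain independent given $Q^i$. Apply the entropy power inequality to $U/\sqrt2$, with weight $1/(2K)$ on each $g_k$ and weight $1/2$ on $Z$. This gives

$$I(U;Q^i)\le\frac1{2K}\sum_kI(g_k;Q^i)\le\frac{SJ}{4K}.\tag{12}$$

### B. Choosing a Round

Fix $j$ and omit it from the notation. In round $i$, put
$$\xi=\frac{X_j-\mathbb E[X_j\mid Q^i]}{\sqrt{v_i}},\qquad\mu=\mathbb E[\xi\mid Q^i,\Omega],\qquad\Sigma=\operatorname{Cov}(\xi\mid Q^i,\Omega).$$
Define
$$\chi=\min\{1,\operatorname{Var}(\|\xi\|^2\mid Q^i)\},\qquad e_{i,j}=\mathbb E\big[\min\{1,\|\Sigma\|_F^2\}+\|\mu\|^2+\chi\big].$$
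We claim that

$$\sum_{i<S}\sum_je_{i,j}\le CJm^2+2I(X;\Omega).\tag{13}$$

*First term.* Let $\tilde v_i=1+\mathbb E[\operatorname{tr}\operatorname{Cov}(X_j\mid Q^i,\Omega)\mid Q^i]$, so that $1\le\tilde v_i\le v_i$. Given $(Q^i,\Omega)$, the best linear use of the new observation lowers the squared error by
$$v_i\operatorname{tr}\big[\Sigma^2(I+\Sigma)^{-1}\big]\ge\tfrac12v_i\min\{1,\|\Sigma\|_F^2\}.$$
By Jensen's inequality, $\mathbb E\ln\tilde v_i$ drops by at least $\frac12\mathbb E\min\{1,\|\Sigma\|_F^2\}$ in round $i$. So the first terms sum over $i$ to at most $2\ln(1+B^2)=O(m)$.

*Second term.* We have
$$I(\Omega;Q^{i+1}\mid Q^i)=I(X;Q^{i+1}\mid Q^i)-I(X;Q^{i+1}\mid Q^i,\Omega).$$
Using I-MMSE, bound the first information below by the error after the round, and the second above by the error before it. This gives
$$2I(\Omega;Q^{i+1}\mid Q^i)\ge\sum_j\mathbb E\Big[\|\mu\|^2-1+\frac{v_{i+1}}{v_i}\Big]\ge\sum_j\mathbb E\Big[\|\mu\|^2-\ln\frac{v_i}{v_{i+1}}\Big].$$
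So the second terms sum over $i$ and $j$ to at most $2I(X;\Omega)+O(Jm)$.

*Third term.* For $i\ge1$, let $a_i=\sum_{i'<i}1/v_{i'}$, which lies in $[(1+B^2)^{-1},S]$. Estimate a real coordinate of $X_j$ by the precision-weighted average of its observations. The error is $M_i/a_i$, where $\mathbb E\exp(\theta M_i-\theta^2a_i/2)=1$ for every real $\theta$.

Take a union bound over the $O(m)$ signed powers of two needed to approximate $\pm\sqrt{m/a_i}$ within a factor of two. It shows that the squared error is at most $Cm/a_i$, except with probability $O(me^{-11m})$.

Let $X_j'$ be an independent sample from the posterior given $Q^i$. The same bound holds for it. Hence, for each device $k$, we have $|X_{j,k}-X'_{j,k}|^2\le Cm/a_i$ outside an event of probability $O(me^{-11m})$. The devices are conditionally independent, so
$$\operatorname{Var}(\|\xi\|^2\mid Q^i)\le\frac1{v_i^2}\sum_k\mathbb E\big[|X_{j,k}-X'_{j,k}|^4\mid Q^i\big]\le\frac{Cm}{a_iv_i}+\epsilon_i,$$
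where $\mathbb E\epsilon_i\le CKB^4me^{-11m}=O(2^{-m})$.

Finally, $\min\{1,1/(a_iv_i)\}\le2\ln(a_{i+1}/a_i)$. So the third terms sum over $i$ to $O(m^2)$. This proves (13).

By (13) there is a round $i$ with $\sum_je_{i,j}\le C(Jm^{19}+l)/S$. Fix it, and put $Q=Q^i$.

### C. The Gaussian Channel Adds Little

We show that, for all $j$ and $R$,

$$\mathbb E\big\|\mathbb E[\Phi_R(X_j)\mid Q,\Omega]-\mathbb E[\Phi_R(X_j)\mid Q]\big\|^2\le Ce_{i,j}.\tag{14}$$

Condition on $Q$ and expand $\Phi_R$ about $\mathbb E[X_j\mid Q]$. Put
$$\lambda=v_i/R^2,\qquad w=\mathbb E[\|\xi\|^2\mid Q]=1-1/v_i,\qquad f=e^{-\lambda\|\xi\|^2/2},\qquad f_*=e^{-\lambda w/2}.$$
The left side of (14) can only increase if $\mathbb E[\Phi_R\mid Q]$ is replaced by $(f_*,0,0,\dots)$.

Either $w\ge1/2$ or $\lambda\le2$, so $\lambda w\ge\lambda/2-1$. Call $\xi$ *typical* if $|\|\xi\|^2-w|\le1/8$. This fails with probability at most $64\chi$. For typical $\xi$, both $f$ and $f_*$ are at most $e^{1/2-3\lambda/16}$, which makes the following estimates uniform in $\lambda$.

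*Degree zero.* For typical $\xi$, the mean value theorem gives $|f-f_*|\le C|\|\xi\|^2-w|$. For atypical $\xi$ the same bound holds because $|f-f_*|\le1$. Hence $\mathbb E[(f-f_*)^2\mid Q]\le C\chi$.

*Degree one.* This block is $\sqrt\lambda f_*\xi+\sqrt\lambda(f-f_*)\xi$, with $\sqrt\lambda f_*\le C$. The first part contributes at most $C\|\mu\|^2$. The second has squared norm at most $C(\|\xi\|^2-w)^2$ for typical $\xi$, and at most $C(1+\|\xi\|^2)$ always. Its conditional second moment is therefore at most $C\chi$.

*Higher degrees.* Let $\xi,\xi'$ be independent samples given $(Q,\Omega)$, with real inner product $\omega$. These blocks contribute
$$\mathbb E\big[ff'(e^{\lambda\omega}-1-\lambda\omega)\big].$$
The integrand is an inner product of vectors of norm at most one. If both samples are typical and $|\omega|\le1/8$, it is at most $C\omega^2$. Also
$$\mathbb E[\min\{1,\omega^2\}\mid Q,\Omega]\le\min\{1,\|\Sigma+\mu\mu^T\|_F^2\}\le2\min\{1,\|\Sigma\|_F^2\}+2\|\mu\|^2.$$
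Together these bounds prove (14).

For $t\le\tau^*$, let $W^{(t)}$ be $W$ degraded to strength $t$. By I-MMSE,
$$I(U;W\mid Q)=\frac12\int_0^{\tau^*}\sum_{j,R}\Big(\mathbb E\big\|\mathbb E[\Phi_R(X_j)\mid Q,U,W^{(t)}]\big\|^2-\mathbb E\big\|\mathbb E[\Phi_R(X_j)\mid Q,W^{(t)}]\big\|^2\Big)dt.$$
By Jensen's inequality, each summand is at most the left side of (14). Hence
$$I(U;W\mid Q)\le Cm^{19}\sum_je_{i,j}\le\frac{C(Jm^{19}+l)}{\sqrt K}.$$
By (12), the same bound holds for $I(U;Q)$, and therefore for $I(U;W)$. Lemma 3 and (11) complete the proof. $\blacksquare$

## Appendix C: Proof of Theorem 2(c)

This part follows the aligned image sets argument of [9]. We first show that, for any random $X_0\in\mathbb B$ and any fixed $b\in\mathbb C^K$,

$$I(X_0;b^TX_0+z)\le I(X_0;V(X_0))+\ln\big[C(1+\|b\|^2)\ln(3+\|b\|B)\big].\tag{15}$$

Let $[\cdot]$ denote rounding to a nearest Gaussian integer, and let $A=[b^TX_0]$. The left side of (15) is at most $H(A)+C$. Write $X_0=f(A,\Theta)$ with $\Theta$ independent of $A$. Then
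$$I(X_0;V)\ge I(X_0;V\mid\Theta)\ge H(A)-H(A\mid V,\Theta).$$

Given $V$, the variable $[h^TX_0]$ has entropy $O(1)$. Consider two values $A,A'$ at distance at least $2$. Their inputs $f(A,\Theta)$ and $f(A',\Theta)$ are at distance at least $(|A-A'|-\sqrt2)/\|b\|$. So they give the same rounded value with probability at most $C\|b\|^2/|A-A'|^2$ over $h$.

All values $A'$ lie in a disc of radius $\|b\|B+1$. Summing over them, the expected number of values aligned with $A$ is at most $C(1+\|b\|^2)\ln(3+\|b\|B)$. Jensen's inequality gives (15).

Now let $b$ be a Rayleigh vector with entry $k$ set to zero, and let $\tilde Y^{-k}$ be the corresponding output on the clipped inputs. Averaging (15) over $b$ and applying Lemma 2 conditionally on $U$, we get
$$I(X;\tilde Y^{-k}\mid U)\le I(X;\tilde Y\mid U)+CJ\ln(2Km).$$
The argument that gave (5) now gives
$$I(U;\tilde Y)\le I(X^{\{k\}};\tilde Y)+I(U;X^{-\{k\}})+CJ\ln(2Km).$$
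Sum over $k$, and use $\sum_kI(X^{\{k\}};\tilde Y)\le I(X;\tilde Y)\le J\ln(1+K\rho)$. Lemma 3, with $U=G+\sqrt D\,Z$ as in part (a), completes the proof. $\blacksquare$

## References

[1] J. Yao *et al.*, "Wireless federated learning over resource-constrained networks: Digital versus analog transmissions," *IEEE Trans. Wireless Commun.*, vol. 23, no. 10, 2024.

[2] Y. Yue, J. Yao, W. Xu, Z. Yang, G. K. Karagiannidis, and D. Niyato, "Prioritizing gradient sign over modulus: An importance-aware framework for wireless federated learning," arXiv:2603.10763, 2026.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[4] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

[5] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, vol. 61, no. 9, 2013.

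[6] H. Chen and Z. Bozorgasl, "SCENE OTA-FD: Self-centering noncoherent estimator for over-the-air federated distillation," arXiv:2602.15326, 2026.

[7] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 20, no. 8, 2021.

[8] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" *IEEE J. Sel. Areas Inf. Theory*, vol. 3, no. 2, 2022.

[9] A. Gholami Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, 2016.

[10] D. Tse and P. Viswanath, *Fundamentals of Wireless Communication*. Cambridge Univ. Press, 2005.

[11] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

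[12] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[13] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, 1991.

[14] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," *Int. Math. Res. Not.*, 2025.

[15] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.

[16] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[17] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. IEEE FOCS*, 2017.

[18] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

[19] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

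[20] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.
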